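\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wh}{\hat w}
\newcommand{\lh}{\hat\lambda}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Minimax Rates for Tuning the Lasso, the Elastic Net\\ and Best Subset Selection Across Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many regression tasks are needed to learn a good regularization parameter? For the lasso and the elastic net, worst-case bounds grow linearly with the number of features $d$, while known dimension-free bounds restrict the distribution of the inputs. We determine the minimax rate, up to universal constants, when each task has $n$ i.i.d.\ training examples with bounded labels and the input distribution is arbitrary. For $n\ge d$, tuning the lasso to accuracy $\epsilon\lesssim d/n$ takes $\Theta((1+d^3/n^2)/\epsilon^2)$ tasks. Tuning is therefore dimension-free for all distributions exactly when $n\gtrsim d^{3/2}$. For $d\ge n$ it takes $\Theta(n\log(ed/n)/\epsilon^2)$ tasks. We also give matching bounds for the elastic net, for best subset selection, for the hardest convex penalty, and for the faster rate of the lasso under squared loss. The lower bounds hold for every tuning rule and every validation set size, for up to exponentially many tasks. The main one is proved by making the lasso evaluate a circuit whose output survives the random sampling of the training set.
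\end{abstract}

\section{Introduction}

A regularized least squares estimator maps inputs $X\in\R^{d\times n}$ and labels $y\in\R^n$ to a minimizer of $\|X^\intercal w-y\|^2+r_\lambda(w)$. Its accuracy depends on the hyperparameter $\lambda$. When $T$ related tasks are available, $\lambda$ can be learned from them and reused on a new task. This formulation is due to \citet{bkst}, and its basic question is how large $T$ must be.

Two kinds of answers are known for the lasso and the elastic net. If tasks are arbitrary datasets, the pseudo-dimension is $\Theta(d)$, so $O(d/\epsilon^2)$ tasks suffice \citep{bns}. \citet{bgs} assume in addition that the examples inside each task are i.i.d. They obtain bounds in terms of inverse eigenvalues of Gram matrices, and these do not grow with $d$ when the inputs have independent sub-Gaussian coordinates and $n\gtrsim d$.

The second result changes two things at once: the examples become i.i.d., and their distribution becomes well behaved. It is not known which change removes the dimension. Pseudo-dimension lower bounds cannot decide this, since they use fixed datasets, and they need not give a constant margin. \citet{bgs} ask for lower bounds, for sharper rates through localization, and for guarantees for the L0 penalty. We address these questions by computing the minimax rates of their model. Independent sampling alone removes the dimension for the lasso once $n\gtrsim d^{3/2}$. Below this threshold, no tuning rule removes it without further assumptions.

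\paragraph{Summary of contributions.}
\begin{itemize}
\item The weight of any convex penalty can be tuned with excess loss $O(T^{-1/2}+d/n)$, for any input distribution and over the whole parameter range. Some norms attain this bound (Section~\ref{sec:convex}).
\item We find the minimax rates for the lasso and the elastic net, both for $n\ge d$ and for $d\ge n$. We also find the faster minimax rate of the lasso under squared loss (Section~\ref{sec:en}).
\item The minimax rate for the L0 penalty is $\sqrt{\log\min\{n,d\}/T}$, compared with the bound $\sqrt{d/T}$ of \citet{bgs}. Here more examples per task do not remove the dimension (Section~\ref{sec:l0}).
\end{itemize}

\paragraph{Technical novelty.}
\begin{enumerate}
\item We split the leave-one-out loss of a task into an in-sample part and a correction. The in-sample part has bounded quadratic variation along the regularization path, however many pieces the path has. The correction can oscillate exponentially often, but its amplitude is $O(d/n)$. The worst-case complexity $\sqrt d$ is thus multiplied by $d/n$, which explains the exponent $3/2$.
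\item To show that this product is attained, we encode a circuit in the equality constraints of an L1 minimization problem. Such constraints are indifferent to how often each example is sampled. The hyperparameter enters through one rare example, and other rare examples read the output without affecting it.
\item Up to a small error, the parameter plane of the elastic net is a union of $O(\log d)$ monotone curves that are the same for all tasks. The second hyperparameter then costs a term $\log\log d$, and we show that this term is necessary.
\end{enumerate}

\subsection{Informal results and key insights}

Throughout the paper,
\begin{equation}\label{eq:psi}
m=\min\{n,d\},\qquad \rho=\frac mn,\qquad s=m\log\frac{ed}{m},\qquad
\Psi=\min\left\{\rho,\sqrt{\frac{\rho+\rho^2s}{T}}\right\}.
\end{equation}

\begin{theorem}[Informal Theorems~\ref{thm:convex}, \ref{thm:en}, \ref{thm:sq} and~\ref{thm:l0}]
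Consider $T\le e^{cn}$ tasks with i.i.d.\ examples, bounded labels and a bounded Lipschitz validation loss. Up to constants and truncation at $1$, the minimax excess loss is as follows.
\begin{center}\normalfont
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Hardest convex penalty & $T^{-1/2}+\rho$\\
Lasso & $T^{-1/2}+\Psi$\\
Elastic net & $\sqrt{\log\log d/T}+\Psi$\\
Best subset selection & $\sqrt{\log m/T}$\\
Lasso, squared loss with bounded fitted values & $\Psi$\\
\hline
\end{tabular}
\end{center}
\end{theorem}

Three consequences for the lasso are worth noting.
\begin{itemize}
\item For $n\ge d^{3/2}$, $O(1/\epsilon^2)$ tasks suffice. The inputs may be heavy-tailed or collinear.
\item For $d\ll n\ll d^{3/2}$, the learning curve has a plateau. It falls like $T^{-1/2}$ until $T\approx(n/d)^2$, stays at $d/n$ until $T\approx d$, and then falls like $d^{3/2}/(n\sqrt T)$.
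\item When $n$ is a constant multiple of $d$, $\Omega(d/\epsilon^2)$ tasks are needed for small $\epsilon$, even for noiseless linear tasks and squared loss. In this regime, the dimension-free bounds of \citet{bgs} cannot do without a distributional assumption.
\end{itemize}

\subsection{Related work}

\textbf{Tuning regularization across tasks.} The pseudo-dimension bounds of \citet{bkst} and \citet{bns} were extended to general structured objectives by \citet{lnn} and \citet{nn}. The latter list minimax lower bounds for validation loss as an open problem. \citet{sharma} gives fixed ridge instances that are shattered with a constant margin. These bounds do not use sampling inside a task. Other analyses assume Lipschitz dependence on the hyperparameter \citep{fs}, or select it from a grid under regularity conditions on the solution \citep{cr}. Leave-one-out error was used for meta-learning by \citet{maurer}.

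\textbf{Ordered families and leverage.} That ordered families of estimators are cheap to tune goes back to the work of \citet{kneip} on linear smoothers. Lemma~\ref{lem:order} plays a similar role for convex penalties. Lemma~\ref{lem:lev} is a stability estimate in the style of \citet{be}. It extends the classical leave-one-out formula for least squares; leverage was used for distribution-free regression by \citet{fw}.

\textbf{Hard instances.} \citet{my} constructed lasso paths with exponentially many pieces. We need paths that also carry prescribed bits after the data are resampled. Our construction draws on the simulation of circuits by linear programs \citep{dlr} and on bit extraction in neural networks \citep{bmm}.

\section{Problem setting and notation}

A task is a distribution on $\R^d\times[-1,1]$. Tasks are drawn i.i.d.\ from an unknown law $\mathcal D$. The learner sees $n+n_v$ i.i.d.\ examples from each of $T$ tasks, where $n_v\ge1$. Our upper bounds allow the input distribution to vary with the task. In all our lower bounds it is common to the tasks, as in \citet{bgs}.

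\begin{definition}[Estimators]
The estimator $\wh_\lambda(X,y)$ minimizes $\|X^\intercal w-y\|^2+r_\lambda(w)$, for one of the following families.
\begin{itemize}
\item \emph{Convex penalty:} $r_\lambda=\lambda r$ with $\lambda>0$, where $r\ge0$ is convex, $r(0)=0$, and minimizers exist. Any measurable choice of minimizer is allowed.
\item \emph{Elastic net:} $r_\lambda(w)=\lambda_1\|w\|_1+\lambda_2\|w\|^2$ with $\lambda\in[0,\infty)^2$. The \emph{lasso} is the case $\lambda_2=0$. There we take the solution of least Euclidean norm, which is the limit as $\lambda_2\downarrow0$. At $\lambda=0$ we take the limit of the lasso path \citep{tib}.
\item \emph{Best subset selection:} $r_\lambda(w)=\lambda\|w\|_0$ with $\lambda>0$. Ties between supports are broken by size and then by a fixed order.
\end{itemize}
\end{definition}

Write $\bar p$ for the projection of a prediction $p$ onto $[-2,2]$.

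\begin{assumption}[Bounded Lipschitz loss]\label{as:loss}
The loss $l(p,y)$ takes values in $[0,1]$, is $1$-Lipschitz in $p$, and satisfies $l(p,y)=l(\bar p,y)$.
\end{assumption}

The first two conditions are those of \citet{bgs}, normalized. The third lets us avoid assuming that predictions are bounded. Examples are the squared loss $(\bar p-y)^2/9$ and the hinge loss $(2-\sgn(y)\bar p)/4$.

Let $l_v(\lambda)$ be the expected loss of $\wh_\lambda$ on a fresh example of a fresh task, after training on $n$ examples of that task. The \emph{minimax excess loss} of a family is
\[
\M=\sup_l\ \inf_{\lh}\ \sup_{\mathcal D}\ \Big(\E\, l_v(\lh)-\inf_\lambda l_v(\lambda)\Big).
\]
Here $l$ satisfies Assumption~\ref{as:loss}, and $\lh$ is any possibly randomized function of the observed tasks. The letters $c,C$ denote positive universal constants, and $\lesssim,\asymp$ hide such constants. None of them depends on $n_v$. Upper bounds hold for all $n,d,T$. Lower bounds are stated under the condition
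\begin{equation}\label{eq:range}
m\ge m_0\quad\text{and}\quad T\le e^{c_0n},
\end{equation}
for universal constants $m_0$ and $c_0>0$.

\begin{definition}[Leave-one-out ERM]
Keep the first $N=n+1$ examples $(x_i,y_i)$ of task $t$. Let $\wh_\lambda$ be trained on all of them, and $\wh^{-i}_\lambda$ on all but the $i$th. Set
\[
L_t(\lambda)=\frac1N\sum_i l(x_i^\intercal\wh_\lambda^{-i},y_i),\qquad
F_t(\lambda)=\frac1N\sum_i l(x_i^\intercal\wh_\lambda,y_i),\qquad G_t=L_t-F_t .
\]
Leave-one-out ERM returns a parameter $\lh$ that minimizes $\frac1T\sum_tL_t$ to within $1/T$.
\end{definition}

For i.i.d.\ random functions $Z_t$, let $U(Z)=\E\sup_\lambda|\frac1T\sum_tZ_t(\lambda)-\E Z_1(\lambda)|$. Since $\E L_t=l_v$,
\begin{equation}\label{eq:erm}
\E\, l_v(\lh)-\inf_\lambda l_v(\lambda)\le 2U(F)+2U(G)+1/T .
\end{equation}
An \emph{$\epsilon$-cover of $Z$} is a cover of the vectors $(Z_t(\lambda))_{t\le T}$ in the norm $(\frac1T\sum_t v_t^2)^{1/2}$. Suppose $|Z_t|\le B$ and every realization has an $\epsilon$-cover of size $\mathcal N(\epsilon)$. Symmetrization and Dudley's entropy integral \citep{vw} give
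\begin{equation}\label{eq:dudley}
U(Z)\le \frac{C}{\sqrt T}\int_0^B\sqrt{1+\log\mathcal N(\epsilon)}\,d\epsilon .
\end{equation}

\section{Sample complexity bounds for tuning a convex penalty}\label{sec:convex}

We begin with a bound that uses no structure beyond convexity. It covers, for instance, the group lasso and the nuclear norm.

\begin{theorem}\label{thm:convex}
For every convex penalty, leave-one-out ERM has expected excess loss at most $C(T^{-1/2}+\rho)$. Conversely, for all $n,d,T$ satisfying \eqref{eq:range}, there is a norm on $\R^d$ for which $\M\ge c(T^{-1/2}+\rho)$.
\end{theorem}

\begin{proof}[Proof of the upper bound]
Let $V_t(\lambda)$ be the minimum of the penalized objective on the $N$ examples of task $t$, divided by $N$. Taking $w=0$ shows that $V_t\in[0,1]$. By Lemma~\ref{lem:order},
\begin{equation}\label{eq:order}
r_\lambda\le r_{\lambda'}\quad\Longrightarrow\quad (F_t(\lambda)-F_t(\lambda'))^2\le V_t(\lambda')-V_t(\lambda).
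\end{equation}
Divide $[0,1]$ into intervals of length at most $\epsilon^2$, and group the parameters by the interval containing $\frac1T\sum_tV_t(\lambda)$. Any two penalties in the family are comparable. Averaging \eqref{eq:order} over $t$ therefore shows that each group has diameter at most $\epsilon$. So $F$ has an $\epsilon$-cover of size $1+\epsilon^{-2}$, and $U(F)\le C/\sqrt T$ by \eqref{eq:dudley}. Lemma~\ref{lem:lev} gives $|G_t|\le6\rho$, hence $U(G)\le12\rho$. Now apply \eqref{eq:erm}.
\end{proof}

The lower bound is proved in the next section, together with that for the lasso.

\section{Sample complexity of tuning LASSO and Elastic Net}\label{sec:en}

\begin{theorem}\label{thm:en}
Under \eqref{eq:range},
\[
\M_{\rm lasso}\asymp \frac1{\sqrt T}+\Psi,\qquad
\M_{\rm EN}\asymp\min\left\{1,\sqrt{\frac{\log\log(16d)}{T}}+\Psi\right\}.
\]
Leave-one-out ERM attains the upper bounds for all $n,d,T$.
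\end{theorem}

The lower bounds rest on two constructions, given in Appendices~\ref{app:circuit} and~\ref{app:hinge}.

\begin{proposition}\label{prop:circuit}
Let $k,\beta\ge1$ be integers with $k\le cn$. For the lasso and for the elastic net, there is a family of noiseless linear tasks on which the minimax excess squared loss is at least
\[
c\,\frac kn\min\left\{1,\sqrt{\frac{k\beta}{T}}\right\}-Ce^{-cn}.
\]
The tasks share an input distribution that has at most $Ck4^\beta$ features and is supported on a subspace of dimension at most $Ck$. For the lasso, the bound holds for any choice of minimizers at $\lambda_1>0$, and all fitted values on $N$ examples lie in $[-2,2]$.
\end{proposition}

\begin{proposition}\label{prop:hinge}
Assume \eqref{eq:range}. Under the hinge loss, the minimax excess loss is at least
\begin{enumerate}
\item[(a)] $c/\sqrt T$ for the lasso, the elastic net and best subset selection;
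\item[(b)] $c\min\{1,\sqrt{\log\log(16d)/T}\}$ for the elastic net, if $n\ge d$;
\item[(c)] $c\min\{1,\sqrt{\log(em)/T}\}$ for best subset selection.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:en}]
By Lemmas~\ref{lem:lev} and~\ref{lem:count}, $|G_t|\le\min\{1,6\rho\}$ and $G$ has covers with $\log\mathcal N(\epsilon)\le C(s+\log(e/\epsilon))$. Since $\rho\log(e/\rho)\le1$, inequality \eqref{eq:dudley} yields
\begin{equation}\label{eq:UG}
U(G)\le C\min\left\{\rho,\ \rho\sqrt{\frac{s+\log(e/\rho)}{T}}\right\}\le C\Psi .
\end{equation}
For the lasso, we showed above that $U(F)\le C/\sqrt T$. For the elastic net, Lemma~\ref{lem:chains} and \eqref{eq:dudley} give $U(F)\le C\sqrt{\log\log(16d)/T}$. The upper bounds follow from \eqref{eq:erm}.

For the lower bounds, apply Proposition~\ref{prop:circuit} with $k=\lfloor c'm\rfloor$ and $\beta=\max\{1,\lfloor\log_4(d/m)\rfloor\}$. For a small constant $c'$ this uses at most $d$ features, and we pad with zeros. Also $k\beta\asymp s$. Under \eqref{eq:range} the term $Ce^{-cn}$ is negligible, so
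\begin{equation}\label{eq:lb}
\M\ge c\rho\min\{1,\sqrt{s/T}\}.
\end{equation}
We have $\Psi\le T^{-1/2}+\rho\min\{1,\sqrt{s/T}\}$. Thus \eqref{eq:lb} and Proposition~\ref{prop:hinge}(a) give $\M\gtrsim T^{-1/2}+\Psi$ for both families. The remaining term for the elastic net comes from Proposition~\ref{prop:hinge}(b) if $n\ge d$. If $d>n$ it is dominated by \eqref{eq:lb}, because then $\rho=1$ and $s\ge\log(ed)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:convex}]
If $T^{-1/2}\ge\rho$, use the L1 norm and Proposition~\ref{prop:hinge}(a). Otherwise, take the lasso instance of Proposition~\ref{prop:circuit} with $k=\lfloor c'm\rfloor$ and $\beta=T$. It may have far more than $d$ features. However, its inputs can be written as $x=Q\tilde x$, where $Q$ has at most $d$ orthonormal columns. Define the norm $r(\tilde w)=\min\{\|w\|_1:Q^\intercal w=\tilde w\}$. The minimizers for inputs $\tilde x$ and penalty $\lambda r$ are the images under $Q^\intercal$ of the lasso minimizers, and they make the same predictions. Hence $\M\ge c\rho$. Unused coordinates are padded with zeros and given the L1 norm.
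\end{proof}

\subsection{Faster rates under squared loss}

When the validation loss is also the training loss, the term $T^{-1/2}$ can be removed.

\begin{assumption}[Bounded fitted values]\label{as:fit}
Almost surely, the fitted values $x_i^\intercal\wh_\lambda$ on $N$ examples lie in $[-2,2]$ for all $\lambda$.
\end{assumption}

By \eqref{eq:mono} below, a training residual never exceeds the corresponding leave-one-out residual in absolute value. So Assumption~\ref{as:fit} holds whenever the unclipped squared validation error is at most $1$. This is the boundedness assumption of \citet{bgs}, up to scaling.

\begin{theorem}\label{thm:sq}
Under \eqref{eq:range}, the minimax excess squared loss of the lasso, over all $\mathcal D$ satisfying Assumption~\ref{as:fit}, is of order $\Psi$. The upper bound holds for all $n,d,T$.
\end{theorem}

For $n\ge d$ and $\epsilon\lesssim d/n$, the number of tasks is thus of order $(d/n+d^3/n^2)/\epsilon^2$.

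\begin{proof}
\emph{Upper bound.} Here $F_t$ is a multiple of the residual sum of squares, which is nondecreasing in $\lambda$. Put $g_t=F_t-F_t(0)\in[0,1]$ and $g=\E g_t$. Since $|G_t|\le6\rho$, the excess loss of $\lambda$ is at most $g(\lambda)+12\rho$. If $T<1/\rho$, then $\Psi=\rho$ and it suffices to output $\lambda=0$.

Let $T\ge1/\rho$, so that $1/T\le\sqrt{\rho/T}\le\Psi$, and use leave-one-out ERM. Comparison with $\lambda=0$ shows that $\frac1T\sum_tg_t(\lh)\le13\rho$. It also shows that the infimum of $l_v$ may be taken over $I=\{\lambda:g(\lambda)\le26\rho\}$.

Let $u\ge26\rho$ be such that $\{g>u\}$ is nonempty. By monotonicity, the variables $\inf\{g_t(\lambda):g(\lambda)>u\}$ have mean at least $u$. If $g(\lh)>u$, their average is at most $u/2$. Chernoff's bound gives $\Pr[g(\lh)>u]\le e^{-uT/8}$. Integrating, the event $\lh\notin I$ contributes at most $C/T$ to the expected excess loss.

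On $I$, write $g_t(\lambda)=\int_0^1\mathbf 1\{g_t(\lambda)>u\}\,du$. Let $g_t^*=\sup_Ig_t$, so that $\E g_t^*\le26\rho$. For fixed $u$, the sets $\{t:g_t(\lambda)>u\}$ are nested. Symmetrization, Doob's maximal inequality and Jensen's inequality give
\[
\E\sup_{\lambda\in I}\Big|\frac1T\sum_tg_t(\lambda)-g(\lambda)\Big|
\le\frac4T\int_0^1\E\sqrt{\#\{t:g_t^*>u\}}\,du\le4\sqrt{26\rho/T}.
\]
Together with \eqref{eq:UG}, this bounds the excess loss by $C\Psi$.

\emph{Lower bound.} The instances behind \eqref{eq:lb} use the squared loss and satisfy Assumption~\ref{as:fit}. Lemma~\ref{lem:two} gives the further lower bound $c\min\{\rho,\sqrt{\rho/T}\}$. The larger of the two is of order $\Psi$.
\end{proof}

\section{Tuning the L0 penalty}\label{sec:l0}

Convexity cannot be dropped from Theorem~\ref{thm:convex}. The following rate depends on $d$ however large $n$ is.

\begin{theorem}\label{thm:l0}
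Under \eqref{eq:range}, best subset selection has $\M\asymp\min\{1,\sqrt{\log(em)/T}\}$. ERM on the validation sets attains the upper bound for all $n,d,T$.
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{prop:hinge}(c). For the upper bound we use the known structure of the L0 path \citep{sidb}. The features in an optimal support are linearly independent on the training set. So the selected support in task $t$ has size $k_t(\lambda)\le m$, and it determines the coefficients. Comparing objectives at two parameters shows that $k_t$ is nonincreasing. Among supports of a given size, the selected one does not depend on $\lambda$. The validation loss $Z_t$ therefore satisfies
\[
(Z_t(\lambda)-Z_t(\lambda'))^2\le k_t(\lambda)-k_t(\lambda')\qquad(\lambda\le\lambda').
\]
Grouping parameters by the value of $\frac1T\sum_tk_t$ gives an $\epsilon$-cover of size $1+m/\epsilon^2$. Apply \eqref{eq:dudley}.
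\end{proof}

\section{Discussion and future work}

Our rates separate the benefit of i.i.d.\ examples from the benefit of a well-behaved distribution. For the lasso, the former is enough to remove the dimension precisely when $n\gtrsim d^{3/2}$.

Several questions remain. Our upper bounds for convex penalties use leave-one-out ERM, and we have not determined the rate of ERM on a single small validation set. The terms $\log\log d$ and $\log m$ are shown to be necessary for the hinge loss, and the corresponding rates under squared loss may be smaller. Our hard instances have features on very different scales, so standardized features may allow better rates. Finally, we do not treat more than $e^{c_0n}$ tasks, or the joint tuning of L0 with other penalties.

\appendix

\section{Proofs for the upper bounds}

\begin{lemma}\label{lem:order}
Implication \eqref{eq:order} holds for convex penalties.
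\end{lemma}

\begin{proof}
Let $w,w'$ be minimizers at $\lambda,\lambda'$, and let $\Phi_\lambda$ be the objective. Expand the square around $w$ and use $2X(y-X^\intercal w)\in\partial r_\lambda(w)$. This gives
\[
\|X^\intercal(w'-w)\|^2\le \Phi_\lambda(w')-\Phi_\lambda(w)\le \Phi_{\lambda'}(w')-\Phi_\lambda(w)=N\big(V_t(\lambda')-V_t(\lambda)\big).
\]
By Lipschitzness and Cauchy--Schwarz, $(F_t(\lambda)-F_t(\lambda'))^2\le\|X^\intercal(w'-w)\|^2/N$.
\end{proof}

\begin{lemma}\label{lem:lev}
For convex penalties, $|G_t(\lambda)|\le6\rho$ for every sample and every $\lambda$.
\end{lemma}

\begin{proof}
Let $h_i$ be the $i$th diagonal entry of the orthogonal projection onto the range of $X^\intercal$ in $\R^N$. Then $\sum_ih_i\le\min\{d,N\}\le\rho N$.

Fix $i$, and put $\Delta=\wh_\lambda-\wh_\lambda^{-i}$, $a=x_i^\intercal\Delta$ and $e_j=y_j-x_j^\intercal\wh_\lambda$. The optimality conditions are
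\[
2\sum_je_jx_j\in\partial r_\lambda(\wh_\lambda),\qquad
2\sum_{j\ne i}(e_j+x_j^\intercal\Delta)x_j\in\partial r_\lambda(\wh_\lambda^{-i}).
\]
Subdifferentials are monotone, so
\begin{equation}\label{eq:mono}
e_ia\ge\sum_{j\ne i}(x_j^\intercal\Delta)^2\ge0 .
\end{equation}
Also $a^2\le h_i\|X^\intercal\Delta\|^2$. Hence $(1-h_i)a^2\le h_ie_ia$.

We compare the losses of the predictions $p=x_i^\intercal\wh_\lambda$ and $p-a$. If $|p|>2$, then $e_i$ and $p$ have opposite signs. By \eqref{eq:mono}, $p-a$ is then clipped to the same value as $p$, and the losses agree. If $|p|\le2$ and $h_i\le1/2$, they differ by at most $|a|\le2h_i|e_i|\le6h_i$. If $h_i>1/2$, they differ by at most $1\le2h_i$. Average over $i$.
\end{proof}

\begin{lemma}\label{lem:chains}
For the elastic net and $\epsilon\le1$, $F$ has a $2\epsilon$-cover of size $C\epsilon^{-4}\log(ed/\epsilon)$.
\end{lemma}

\begin{proof}
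Consider the two axes and the parabolas $\lambda_2=\kappa\lambda_1^2$. Here $\kappa$ runs over the geometric grid with ratio $1+\epsilon^2$ that starts at $\epsilon^2/N$ and extends to $d/(N\epsilon^4)$. There are $O(\epsilon^{-2}\log(ed/\epsilon))$ such curves. The penalties on each are totally ordered, so each has an $\epsilon$-cover of size $1+\epsilon^{-2}$, as in Theorem~\ref{thm:convex}.

By \eqref{eq:order}, it remains to find, for each $\lambda$ off the axes, a point $\lambda'\le\lambda$ on a curve with $V_t(\lambda)-V_t(\lambda')\le\epsilon^2$ for all $t$. Let $\kappa=\lambda_2/\lambda_1^2$, and let $w$ denote the solution at $\lambda'$. Then $r_{\lambda'}(w)\le N$, and it suffices to show $r_\lambda(w)-r_{\lambda'}(w)\le\epsilon^2N$.
\begin{itemize}
\item If $\kappa\le\epsilon^2/N$, take $\lambda'=(\lambda_1,0)$. Then $\lambda_2\|w\|^2\le\kappa(\lambda_1\|w\|_1)^2\le\epsilon^2N$.
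\item If $\kappa\ge d/(N\epsilon^4)$, take $\lambda'=(0,\lambda_2)$. Then $\lambda_1\|w\|_1\le\sqrt{d\lambda_2\|w\|^2/\kappa}\le\epsilon^2N$.
\item Otherwise keep $\lambda_1$ and round $\kappa$ down to the grid. Then $r_\lambda\le(1+\epsilon^2)r_{\lambda'}$.\qedhere
\end{itemize}
\end{proof}

The next proof combines the piecewise structure used by \citet{bkst,bns} with the sampling argument of \citet{dudley}.

\begin{lemma}\label{lem:count}
For the elastic net, and hence for the lasso, $G$ has $\epsilon$-covers with $\log\mathcal N(\epsilon)\le C(s+\log(e/\epsilon))$ for $\epsilon\le1$.
\end{lemma}

\begin{proof}
Solutions with $\lambda_2=0$ are limits of solutions with $\lambda_2>0$, so assume $\lambda_2>0$. Fix a dataset with at most $N$ examples. The vector $v=X(y-X^\intercal\wh_\lambda)$ lies in a fixed space of dimension at most $m+1$. The optimality conditions say that $\lambda_2\wh_\lambda$ is the soft thresholding of $v$ at level $\lambda_1/2$. So the sign vector of $\wh_\lambda$ is determined by the signs of the $2d$ linear functions $v_j\pm\lambda_1/2$ of at most $m+2$ variables. The number of possible sign vectors is at most $\sum_{i\le m+2}\binom{2d}{i}2^i\le e^{Cs}$.

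A sign vector $\varsigma$ with support $E$ gives the candidate $w_E=(X_EX_E^\intercal+\lambda_2I)^{-1}(X_Ey-\lambda_1\varsigma_E/2)$. Its optimality conditions are at most $2d$ polynomial inequalities in $\lambda$ of degree at most $d+1$. One more such inequality compares its prediction at a given input with a given threshold. Recall that $P$ bivariate polynomials of degree at most $D$ have $O((PD)^2)$ sign patterns \citep{warren}, and that $s\ge\log(ed)$. It follows that $K$ comparisons, each with its own dataset, input and threshold, have at most $(Ke^{Cs})^2$ joint outcomes as $\lambda$ varies.

Now take $M\ge2$ parameters whose vectors $(G_t)_t$ are pairwise $\epsilon$-separated. These vectors are computed from $2NT$ clipped predictions. Since $|G_t|\le1$ and $l$ is Lipschitz, the predictions for any two of the parameters differ by at least $\epsilon^2/4$ on average. A random prediction and a uniform threshold in $[-2,2]$ therefore distinguish the two with probability at least $\epsilon^2/16$. By a union bound, some $K=\lceil32\epsilon^{-2}\log M\rceil$ comparisons distinguish all pairs. Thus $M\le(Ke^{Cs})^2$, which gives $\log M\le C(s+\log(e/\epsilon))$. A maximal separated set is a cover.
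\end{proof}

\section{Two testing arguments}

The first lemma is a form of Assouad's method. Consider tasks indexed by $(j,\sigma)\in[J]\times\{\pm1\}$, with expected losses $R_{j,\sigma}(\lambda)$. Put
\[
A=\frac1{2J}\sum_{j,\sigma}R_{j,\sigma},\qquad D_j=\frac{R_{j,-1}-R_{j,+1}}2 .
\]

\begin{lemma}\label{lem:assouad}
Let $K\ge1$, and suppose $|D_j|\le Ka$ on a parameter set $\Lambda$ for all $j$. Suppose also that there are $\lambda_b\in\Lambda$, for $b\in\{\pm1\}^J$, such that $A(\lambda_b)\le\inf_\Lambda A+\tau$ and the average of $b_jD_j(\lambda_b)$ over $b$ and $j$ is at least $a$. Then every $\Lambda$-valued rule has expected excess loss at least $\frac{a}{8K}\min\{1,\sqrt{J/T}\}-\tau$ for some law on these tasks.
\end{lemma}

\begin{proof}
Let $\epsilon=\min\{1,\sqrt{J/T}\}/(4K)$, and draw $b$ uniformly. Given $b$, each task has a uniform index $j$, and $\sigma=b_j$ with probability $(1+\epsilon)/2$. Then $l_v=A-\frac\epsilon J\sum_jb_jD_j$, so $\E\inf l_v\le\inf_\Lambda A+\tau-\epsilon a$.

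The data depend on $b$ only through the $T$ pairs $(j,\sigma)$. Flipping $b_j$ changes their law by at most $3T\epsilon^2/J$ in KL divergence. By Pinsker's inequality, $\E|\E[b_j\mid\text{data}]|\le2\epsilon\sqrt{T/J}$. Hence
\[
\E\, l_v(\lh)\ge\inf_\Lambda A-2Ka\epsilon^2\sqrt{T/J}\ge\inf_\Lambda A-\epsilon a/2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:two}
If $m\ge m_0$, the minimax excess loss in Theorem~\ref{thm:sq} is at least $c\min\{\rho,\sqrt{\rho/T}\}$.
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_m$ be coordinate vectors. The input is $\eta e_1$ with probability $1/2$, each of $e_2,\dots,e_m$ with probability $1/(8n)$, and $0$ otherwise. Labels at $e_2,\dots,e_m$ are independent uniform signs, and the label at $0$ is $0$. The label at $\eta e_1$ is $1$ in a fraction $q$ of the tasks and $0$ in the rest. All fitted values are soft-thresholded means, so they lie in $[-1,1]$.

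Write $l_v=B_1+qB_2$, where $B_1$ is the loss on $e_2,\dots,e_m$. The function $B_1$ does not depend on $\eta$. It is continuous, nonincreasing, and constant for $\lambda\ge2n$. Its total decrease $a_1$ lies in $[c\rho,\rho/72]$, because each of these inputs is sampled exactly once with constant probability. The function $B_2$ is nondecreasing and constant for $\lambda\ge2n\eta$, with total increase $a_2=(1-2^{-n})/18$.

As $\eta\to0$, every $\lambda\le2n\eta$ has $l_v(\lambda)\ge l_v(0)-o(1)$, and every larger $\lambda$ has $l_v(\lambda)\ge l_v(2n)$. For $q=(1\pm\epsilon)a_1/a_2$ we have $l_v(2n)-l_v(0)=\pm\epsilon a_1$. Take $\epsilon=c\min\{1,(\rho T)^{-1/2}\}$. The two laws of the data are at KL divergence $O(T\rho\epsilon^2)$, which is at most $1/2$. Under one of them, any rule falls on the wrong side of $2n\eta$ with probability at least $1/4$. It then loses $\epsilon a_1-o(1)$.
\end{proof}

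\section{Proof of Proposition~\ref{prop:circuit}}\label{app:circuit}

We build an L1 minimization problem that extracts $J=k\beta$ bits from a real number, and then realize it with i.i.d.\ examples. Since $1\le k\le cn$, we may assume that $n$ exceeds any fixed constant. The quantities $\gamma,\Gamma,\kappa,\eta$ below may depend on $k,\beta,n$. They do not enter the final bound.

\subsection{Gates}

A \emph{gate} has knots $0=t_1<\dots<t_K$ and a variable $\alpha\in\R^K$. On input $x$, it imposes
\[
\sum_i\alpha_i=1,\qquad\sum_it_i\alpha_i=x,\qquad\text{at cost}\quad\cost(\alpha)=\sum_i(2t_K^2+t_i^2)|\alpha_i| .
\]
For $x\in[0,t_K]$, let $\alpha(x)$ express $x$ as a convex combination of adjacent knots. An \emph{output} of the gate is a linear function $\sum_i\nu_i\alpha_i$. At $\alpha(x)$, it is the linear interpolation of the values $\nu_i$.

\begin{lemma}\label{lem:gate}
There are $\gamma,\Gamma>0$ such that for every $x_0\in[0,t_K]$, every $x\in\R$ and every $\alpha$ feasible for input $x$,
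\[
\cost(\alpha)-\cost(\alpha(x_0))\ge\gamma\|\alpha-\alpha(x_0)\|_1-\Gamma|x-x_0| .
\]
\end{lemma}

\begin{proof}
Let $x_0\in[t_a,t_{a+1}]$, and put $L(t)=2t_K^2+t^2-(t-t_a)(t-t_{a+1})$. This function is affine and positive on $[0,t_K]$. Moreover, $\cost(\alpha(x_0))=L(x_0)$ and $\sum_iL(t_i)\alpha_i=L(x)$. Hence
\[
\cost(\alpha)-\cost(\alpha(x_0))\ge L(x)-L(x_0)+\sum_i(t_i-t_a)(t_i-t_{a+1})|\alpha_i| .
\]
The coefficients in the sum are positive for $i\notin\{a,a+1\}$. The constraints determine $\alpha_a$ and $\alpha_{a+1}$ as affine functions of $x$ and the other coordinates. So $\|\alpha-\alpha(x_0)\|_1$ is at most a fixed multiple of $|x-x_0|+\sum_{i\ne a,a+1}|\alpha_i|$. There are finitely many choices of $a$, and the claim follows.
\end{proof}

\subsection{The circuit}

The circuit has a scalar variable $z$ and gates $0,\dots,k$. Identify $j\in[J]$ with a pair $(\ell^*,i^*)\in[k]\times[\beta]$. Set $i_{\ell^*}=i^*$, and $i_\ell=0$ for $\ell\ne\ell^*$.

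For $\ell\ge1$, gate $\ell$ has input $z_\ell+2i_\ell$, where $z_\ell$ is an output of gate $\ell-1$. To define its knots, take $4\cdot2^\beta$ equally spaced points from $0$ to $1$. Split them into consecutive groups of four, one for each word $\mathsf w\in\{\pm1\}^\beta$. The knots are these points shifted by $2i$, for $i=0,\dots,\beta$. The gate has three outputs. On the four knots with word $\mathsf w$ and shift $2i$, their values are
\[
z_{\ell+1}:\ (0,0,1,1),\qquad p_\ell:\ (\mathsf w_i,\mathsf w_i,\mathsf w_i,\mathsf w_i),\qquad q_\ell:\ (0,1,1,0),
\]
except that $p_\ell$ and $q_\ell$ have value $0$ when $i=0$. Put $p=\sum_\ell p_\ell$ and $q=\sum_\ell q_\ell$.

Suppose that $z_1\in[0,1]$ and that every gate interpolates. Then all $z_\ell$ lie in $[0,1]$ and do not depend on $j$. Only gate $\ell^*$ contributes to $p$ and $q$. Inside a group we have $|p|=1$, and between groups we have $q=0$. So
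\begin{equation}\label{eq:clean}
|p|\le1\qquad\text{and}\qquad p^2+(1-q)^2\ge1 .
\end{equation}
View $b\in\{\pm1\}^J$ as a list of $k$ words. Let $I_b$ be the set of $z_1$ for which each $z_\ell$ lies between the two middle knots of the $\ell$th word. Each middle interval is mapped affinely onto $[0,1]$, so $I_b$ is an interval of positive length. For $z_1\in I_b$ we have $(p,q)=(b_j,1)$.

Fix any $b^\circ$ and any $z^\circ\in I_{b^\circ}$. Gate $0$ has input $z$ and knots $(0,\frac18,\frac14,\frac12,1)$. Its output $z_1$ has values $(z^\circ,0,1,z^\circ,z^\circ)$.

Collect the variables in $u=(z,\alpha^0,\dots,\alpha^k)$. The $2k+2$ constraints take the form $Hu=f_j$. The matrix $H$ and the linear functions $p(u),q(u)$ do not depend on $j$. For $z\in[0,1]$, let $u_j(z)$ be the feasible point at which every gate interpolates. Define weights $\theta_i>0$ by
\[
\|u\|_\theta=\sum_i\theta_i|u_i|=|z|+\sum_{\ell=0}^k\kappa^{\ell+1}\cost(\alpha^\ell).
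\]

\begin{lemma}\label{lem:circuit}
If $\kappa>0$ is small enough, then for every $j$ and $\omega\in[0,\infty]$ the problem
\begin{equation}\label{eq:limit}
\min\{\omega(z-1)^2+\|u\|_\theta:\ Hu=f_j\}
\end{equation}
has a unique solution $u_j^\omega$, which has the form $u_j(z)$ with $z\in[0,1]$. Here $\omega=\infty$ stands for the constraint $z=1$. Moreover, for each $b$ there is $\omega_b\in(0,\infty)$ such that, for all $j$ and all integers $\nu\ge0$, the outputs at $u_j^{\nu\omega_b}$ are
\[
(p,q)=(b_j,1)\ \text{ if }\nu=1,\qquad (p,q)=(b_j^\circ,1)\ \text{ if }\nu\ne1 .
\]
\end{lemma}

\begin{proof}
Take $\gamma,\Gamma$ valid for all gates, and let $\kappa\Gamma\le\min\{1,\gamma\}/2$. Compare a feasible $u$ with $u_j(z_0)$, for some $z_0\in[0,1]$. Let $\delta_\ell$ be the L1 distance between their variables in gate $\ell$. Their inputs to gate $\ell+1$ differ by at most $\delta_\ell$. Summing Lemma~\ref{lem:gate} over the gates gives
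\begin{equation}\label{eq:tele}
\|u\|_\theta-\|u_j(z_0)\|_\theta\ge|z|-z_0-\kappa\Gamma|z-z_0|+\frac\gamma2\sum_\ell\kappa^{\ell+1}\delta_\ell .
\end{equation}
Take $z_0$ to be the projection of $z$ onto $[0,1]$. This shows that every solution is $u_j(z)$ for some $z\in[0,1]$. If $\omega=0$, taking $z_0=0$ shows that $z=0$. If $0<\omega<\infty$, the objective is convex and strictly convex in $z$, so $z$ is unique.

If $1/2\le\omega<\infty$, take $z_0=1-1/(2\omega)$. Optimality and \eqref{eq:tele} give $\omega(z-z_0)^2\le\kappa\Gamma|z-z_0|$, so $|z-z_0|\le2\kappa\Gamma$.

Let $z_b\in(\frac18,\frac14)$ be the point that gate $0$ sends to the midpoint of $I_b$, and put $\omega_b=1/(2(1-z_b))$. Let $\kappa$ be small. For $\nu=1$ we have $z_0=z_b$, so $z_1\in I_b$. For $\nu\ge2$ we have $z_0\ge9/16$, so $z\ge1/2$ and $z_1=z^\circ$. For $\nu=0$ we have $z=0$, and again $z_1=z^\circ$.
\end{proof}

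\subsection{The tasks}

We describe an example by its prediction, as a linear function of the variables, and by its label. Giving a variable $v$ the \emph{weight} $\vartheta$ means dividing its feature by $\vartheta$. Its penalty then becomes $\lambda_1\vartheta|v|+\lambda_2\vartheta^2v^2$.

Let $\eta>0$ be small. Each circuit variable $u_i$ has weight $\eta\theta_i$. Three further variables $g_0,g_1,g_2$ have weights $1,1,2$. Each \emph{probe} below has a private variable $v_i$ of weight $\eta^2$, which appears in no other type of example. Task $(j,\sigma)$ draws examples as follows.

\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{llll}
\hline
Type & Probability & Prediction & Label\\
\hline
constraint & $1/4$ & $a^\intercal Hu$ & $a^\intercal f_j$\\
sensor & $1/n$ & $\eta z$ & $\eta$\\
$k$ probes of $p$ & $1/n$ each & $p(u)+v_i$ & $\sigma$\\
$k$ probes of $q$ & $1/n$ each & $q(u)+v_i$ & $1$\\
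\hline
first guard & $1/4$ & $g_0$ & $1$\\
\hline
second guard & $1/4$ & $g_1+g_2$ & $1$\\
$C_0k$ probes of $g_2$ & $1/n$ each & $g_2+v_i$ & $0$\\
\hline
\end{tabular}
\end{center}

The remaining probability goes to $(x,y)=(0,0)$. Each constraint example uses a fresh vector $a$, uniform on a ball about $0$ in $\R^{2k+2}$. The ball is so small that $|a^\intercal f_j|\le1/(2N)$ for all $j$. The integer $C_0$ is a large universal constant. The last block is omitted for the lasso.

The input distribution does not depend on $(j,\sigma)$, and it satisfies the stated bounds on the number of features and the dimension. Each task is noiseless and linear: take $u=u_j(1)$, $g_0=g_1=1$, $g_2=0$, and choose each $v_i$ to fit its probe.

The objective separates over the three blocks of the table. For $\lambda\ne0$, a probe absent from the training set has $v_i=0$. Call a training set \emph{good} if every type of probability $1/4$ occurs at least $n/8$ times. This fails with probability at most $e^{-cn}$. In a good training set, the vectors $a$ span $\R^{2k+2}$ almost surely.

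\subsection{The expected losses}

Put $\Lambda=\{\lambda:\lambda_1+\lambda_2\le n/800,\ \lambda_2\le100\lambda_1\}$, with $\lambda_2=0$ for the lasso. Put $\lambda_b=(\eta/\omega_b,0)$.

\paragraph{Parameters in $\Lambda$.} Consider any sequence with $\eta\to0$, $\lambda\in\Lambda\setminus\{0\}$ and $\eta/\lambda_1\to\omega\in[0,\infty]$. Fix a good training set with $\nu$ sensor examples. Divided by $\eta\lambda_1$, the objective of the first block is
\[
\frac{\mathrm{RSS}}{\eta\lambda_1}+\frac{\nu\eta}{\lambda_1}(z-1)^2+\|u\|_\theta+\eta\|v\|_1+\frac{\lambda_2}{\lambda_1}\Big(\eta\sum_i\theta_i^2u_i^2+\eta^3\|v\|^2\Big),
\]
where $\mathrm{RSS}$ is the squared error on constraints and probes. At $u=u_j(z)$, with $v$ fitting the probes, the first term vanishes and the last two are $O(\eta)$. Taking $z=1$ shows that the minimum stays bounded. So the minimizing $u$ stays bounded, and $\mathrm{RSS}\to0$ because $\eta\lambda_1\to0$. Every limit point of $u$ therefore satisfies $Hu=f_j$. Comparison with $u_j^{\nu\omega}$ shows that it solves \eqref{eq:limit} with parameter $\nu\omega$, where $0\cdot\infty=0$. By uniqueness, $u\to u_j^{\nu\omega}$, for either value of $\sigma$ and any choice of minimizers.

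In the limit, the only examples of this block with nonzero validation loss are probes absent from the training set. Let
\[
W_\nu=\frac kn\Pr[\text{the training set is good, has $\nu$ sensors, and misses a given probe}].
\]
Then $W:=\sum_\nu W_\nu\le k/n$ and $W_1\ge\frac kn((1-2/n)^{n-1}-e^{-cn})\ge k/(10n)$. By dominated convergence, the contribution of this block and of good training sets to $R_{j,\sigma}(\lambda)$ tends to
\begin{equation}\label{eq:risk}
\frac19\sum_\nu W_\nu\Big[\big(p(u_j^{\nu\omega})-\sigma\big)^2+\big(q(u_j^{\nu\omega})-1\big)^2\Big].
\end{equation}
By \eqref{eq:clean}, the average of \eqref{eq:risk} over $\sigma$ is at least $2W/9$. By Lemma~\ref{lem:circuit}, equality holds at $\omega=\omega_b$.

The guard blocks contribute a nonnegative loss that does not depend on $(j,\sigma)$. At $\lambda_b$, on good training sets, this loss tends to $0$, since $g_0,g_1\to1$ and the other variables of these blocks vanish.

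Every sequence has a subsequence along which $\eta/\lambda_1$ converges in $[0,\infty]$. So for all small $\eta$, with $\tau_0=2e^{-cn}$,
\begin{gather*}
\inf_\Lambda A\ge\tfrac29W-\tau_0,\qquad A(\lambda_b)\le\tfrac29W+\tau_0,\qquad
\sup_\Lambda|D_j|\le k/n,\qquad R_{j,\sigma}(\lambda_b)\le k/n,\\
\big|D_j(\lambda_b)-\tfrac29\big(W_1b_j+(W-W_1)b_j^\circ\big)\big|\le\tau_0 .
\end{gather*}
The point $\lambda=0$ is covered by continuity of the lasso path. The average of $b_jD_j(\lambda_b)$ is at least $\frac29W_1-\tau_0\ge k/(50n)$. Apply Lemma~\ref{lem:assouad} with $a=k/(50n)$, $K=50$ and $\tau=2\tau_0$. This proves the bound for rules with values in $\Lambda$.

\paragraph{Parameters outside $\Lambda$.} We show that these have loss greater than $k/n$ on every task. Replacing such an output by any fixed $\lambda_b$ can then only improve a rule.

If the first guard occurs $n_1\ge1$ times, then $g_0=(n_1-\lambda_1/2)_+/(n_1+\lambda_2)$. If it does not occur, $g_0=0$. So $\lambda_1+\lambda_2>n/800$ implies $1-g_0\ge1/1601$. The loss is then at least a universal constant, which exceeds $k/n$ when $k\le cn$.

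Suppose instead that $\lambda_1+\lambda_2\le n/800$ and $\lambda_2>100\lambda_1$. In the last block, take $(g_1,g_2)=(\frac45,\frac15)$ and all $v_i=-\frac15$. For small $\eta$, this point has objective at most $0.82\lambda_2$. In a good training set the second guard occurs at least $100\lambda_2$ times. So any point with $|g_2|\le1/20$ has objective at least
\[
\lambda_2\min_{g_1}\big[100(g_1-0.95)^2+g_1^2\big]>0.89\lambda_2 .
\]
The minimizer therefore has $|g_2|>1/20$. The absent probes of $g_2$ then contribute a loss of at least $cC_0k/n$, which exceeds $k/n$ for large $C_0$.

\paragraph{Fitted values of the lasso.} Consider any $N$ examples, and let $\eta\le1/(2N)$. Always $g_0\in[0,1]$. If $\lambda_1\eta^2\le1/(2N)$, the point $u=0$, with $v$ fitting the sampled probes, has objective at most $1$ in the first block. So all residuals of that block are at most $1$. Otherwise $\lambda_1\eta\theta_i\ge\theta_i/(2N\eta)$. The residual vector has norm at most $\sqrt N$, so the gradient of the squared error in $u$ is bounded independently of $\eta$. For small $\eta$ this forces $u=0$, and the fitted values are then shrunken labels. In both cases they lie in $[-2,2]$. \qed

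\section{Proof of Proposition~\ref{prop:hinge}}\label{app:hinge}

Let $\xi_1,\dots,\xi_J,\zeta$ be independent uniform signs. The input of a \emph{signal example} is a fixed linear function of $(\xi,\zeta)$. In task $(j,\sigma)$, its label is $\eta\sigma\zeta$ with probability $1/2$, and $\xi_jS$ otherwise. Here $S$ is drawn independently from the equal mixture of the uniform laws on $[0,1]$ and $[-\frac12,0]$. For $\eta>0$ we have $\E[\sgn y\mid\xi,\zeta]=\sigma\zeta/2$. For $\eta=0$ we have $\E[y\mid\xi,\zeta]=\alpha\xi_j$, with $\alpha=1/16$. An example is a signal example with probability $\pi\in\{\frac12,1\}$. All other examples have label $0$ and an input law that does not depend on the task.

Let $\Delta_j(\lambda)=\E[\zeta\bar p]$, where $p$ is the prediction on a fresh signal example after training on task $j$ with $\eta=0$.

\begin{lemma}\label{lem:hinge}
Let $J\le cn$, with $n$ large. Suppose there are parameters $\lambda_b$ such that the average of $b_j\Delta_j(\lambda_b)$ over $b$ and $j$ is at least a positive universal constant. Then the minimax excess hinge loss is at least $c\min\{1,\sqrt{J/T}\}-Ce^{-cn}$.
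\end{lemma}

\begin{proof}
All three estimators are functions of $(X,Xy)$. Condition on the inputs, on the signs $(\xi,\zeta)$, and on which labels have the form $\xi_jS$. A uniform sign vector avoids a given proper subspace with probability at least $1/2$. So with probability at least $1-e^{-cn}$, the sign vectors of the examples with such labels span $\R^{J+1}$. On this event, their contribution to $Xy$ has a density on the span of the signal inputs. The other labels translate it within this span by a vector that tends to $0$ with $\eta$. Translation is continuous in $L^1$. Hence, for small $\eta$, the law of $(X,Xy)$ is within $2e^{-cn}$ in total variation of its law at $\eta=0$.

It follows that $R_{j,\sigma}(\lambda)=\frac12-\frac{\pi\sigma}8\Delta_j(\lambda)+O(e^{-cn})$, uniformly in $\lambda$. Apply Lemma~\ref{lem:assouad} on the whole parameter set.
\end{proof}

Under \eqref{eq:range} the error term is negligible. It remains to choose the features and the $\lambda_b$, working at $\eta=0$. On signal examples, a predictor $p$ lies in the span of the orthonormal functions $\xi_1,\dots,\xi_J,\zeta$. We write $\|p\|$ for its $L^2$ norm. Up to an additive constant, its training error on these examples, divided by $\pi n$, is
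\begin{equation}\label{eq:pop}
\|p-\alpha\xi_j\|^2+O\big(\delta(1+\|p\|^2)\big).
\end{equation}
Here $\delta$ is the Euclidean error of the empirical second moments of $(\xi,\zeta,y)$, so $\E\delta\le CJ/\sqrt n$.

\paragraph{Part (a).} Take $J=1$, $\pi=1$ and the single feature $\xi_1+\zeta$. A very large penalty gives $p=0$. A very small positive penalty gives $p$ close to $\alpha(\xi_1+\zeta)/2$ with high probability. Use these as $\lambda_{-1}$ and $\lambda_{+1}$.

\medskip
By part (a), we may assume that $d$ in part (b), and $m$ in part (c), exceed any fixed constant. Put $K=2^J$, and list the sign vectors as $b^0,\dots,b^{K-1}$.

\paragraph{Part (b).} Let $J=\lfloor\frac12\log_2\log d\rfloor$, $R=K^2$ and $\pi=1$. For each $i\in[J]$ and $0\le h<K$, include $R^{3h}$ copies of the feature $R^{-h}(\xi_i+b_i^h\zeta)$. There are at most $JK^{6K+1}\le d$ features. When $\lambda_2>0$, copies receive equal coefficients. Write $p=\sum_{i,h}u_{ih}(\xi_i+b_i^h\zeta)$. At $\lambda_{b^g}=n\alpha(R^{-g},R^g)$, the penalty divided by $n$ is
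\[
\alpha\sum_{i,h}\big(R^{h-g}|u_{ih}|+R^{g-h}u_{ih}^2\big).
\]
Let $\Phi(u)$ be the sum of this penalty and $\|p-\alpha\xi_j\|^2$. Let $u^*$ have the single nonzero entry $u^*_{jg}=\alpha/(4+2\alpha)=1/66$, and let $p^*$ be its predictor.

All partial derivatives of $\|p-\alpha\xi_j\|^2$ at $u^*$ are at most $2\alpha$ in absolute value. The optimality condition holds in coordinate $(j,g)$ by the choice of $u^*$. It holds in coordinates $(i,g)$ with $i\ne j$, where the derivative has size $2/66<\alpha$. It holds for $h>g$, because $\alpha R\ge2\alpha$. For $h<g$ we use $2\alpha|u|-\alpha Ru^2\le\alpha/R$. Expanding around $u^*$ gives
\[
\Phi(u)\ge\Phi(u^*)+\|p-p^*\|^2-JK/R .
\]
By \eqref{eq:pop}, when $\delta$ is small the trained predictor satisfies $\|p-p^*\|^2\le C(J/K+\delta)$. Since $n\ge d$, this tends to $0$ in probability as $d\to\infty$. Thus $b_j^g\Delta_j(\lambda_{b^g})\ge1/66-o(1)$, and Lemma~\ref{lem:hinge} applies.

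\paragraph{Part (c).} Let $J=\lfloor\frac16\log_2m\rfloor$ and $\pi=1/2$. For $0\le h<K$, define $\gamma_h$ and $a_h>0$ by
\[
\gamma_h=\frac1{1+a_h^2}=0.8+\frac{h}{20K}-\frac{h^2}{100K^2}\in[0.8,0.84].
\]
For each $(i,h)$, include a group of $10K+h$ features. There are at most $11JK^2\le d$ features. On signal examples, the first feature of the group equals $\xi_i+a_hb_i^h\zeta$ and the others vanish. Every other example has input $M(e_f-e_{f'})$, where $(f,f')$ is uniform among the pairs of consecutive features in a common group.

Since $n\ge K^6$, with probability $1-o(1)$ all such pairs occur and $\delta=o(K^{-2})$. Work on this event. As $M\to\infty$, least squares on any fixed support converges to least squares with coefficients constrained to be equal within each group. A group can then contribute only if all its features are selected.

Measure the objective in units of $\pi n\alpha^2$. In these units, choose
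\[
\lambda_{b^g}=\mu_g:=\frac1K\Big(\frac1{20}-\frac{g}{50K}\Big),\qquad\text{so that}\quad 10K\mu_g\in[0.3,0.5].
\]
The \emph{gain} of a support is its improvement in the objective over $w=0$. By \eqref{eq:pop}, for large $M$ the gains are as follows, up to errors $o(K^{-2})$.
\begin{itemize}
\item The group $(j,h)$ alone has gain $\Gamma_h=\gamma_h-\mu_g(10K+h)=\Gamma_g-(h-g)^2/(100K^2)$. In particular, $\Gamma_g\ge\Gamma_0=0.8-10K\mu_g\ge0.3$.
\item A support with no complete group, or whose only complete group has $i\ne j$, has gain at most $0$.
\item A support with two or more complete groups has gain at most $1-20K\mu_g\le\Gamma_g-0.1$.
\item Each feature of an incomplete group lowers the gain by $\mu_g$.
\end{itemize}
So the group $(j,g)$ is selected, and the predictor is within $o(1)$ of $\alpha\gamma_g(\xi_j+a_gb_j^g\zeta)$. Since $\gamma_ga_g\ge1/3$, we get $b_j^g\Delta_j(\lambda_{b^g})\ge\alpha/3-o(1)$. Lemma~\ref{lem:hinge} completes the proof. \qed

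\end{document}
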